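\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimal Death Toll with a Finite Horizon:\\ Model Predictive Vaccination in an Age-Structured SIRD Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies Model Predictive Control (MPC) of a discrete-time, age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model with known parameters, a perfect vaccine and a daily vaccination capacity. Sonveaux, Dumont, Fiacchini and Ajami gave a recursively feasible, stabilizing controller whose optimal cost bounds the future deaths from above. Here the terminal conditions are changed so that this bound becomes exact at a finite horizon. If $T$ days of capacity cover the susceptible population, then a horizon of $T-1$ days, with each finite problem solved globally, attains the smallest possible final death toll. This holds for every contact matrix, and under intensive care limits whenever they can be met. Examples show that $T-2$ days do not suffice for this controller. If all transmission rates are positive and all daily removal fractions are below one, the relative excess of deaths at horizon $N$ is at most $\exp(-cN^2/\theta)$ once $N\ge K\sqrt{\theta L}$. Here $\theta$ is the population divided by the daily capacity, $L$ is logarithmic in the initial prevalence, and $c,K$ do not depend on the capacity or the state. For the bound certified by the controller, the orders of this threshold and exponent are sharp.\\
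\textbf{Keywords}: Model predictive control; Vaccination; Infinite-horizon optimality; Exponential stability
\end{abstract}

\section{Introduction}

When a vaccine becomes available during an epidemic, only a limited number of doses can be given each day, and the order in which age groups are served affects the number of deaths. That number is known only when the epidemic is over, whereas any computed plan covers finitely many days. A decision maker therefore needs to know how far ahead to plan, and how many lives a shorter plan may cost.

Such questions are usually posed in compartmental models, which go back to \cite{km}. Model Predictive Control (MPC) turns such a model into a feedback law by solving a finite-horizon problem every day \cite{rmd}. In \cite{sdfa}, this method is applied to an age-structured SIRD model of COVID-19 in Wallonia. The main theorem there gives recursive feasibility, asymptotic stability of the disease-free set, and an upper bound on future deaths. It applies to the states from which a region of decreasing mortality can be reached within the horizon, and it does not estimate the distance to the minimal death toll. The advantage over the Belgian decreasing-age strategy is observed in simulation, and Intensive Care Unit (ICU) constraints are left for future work.

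In this paper, that theorem is strengthened. The terminal cost is replaced by the death toll of a reference rule that uses the full capacity, for instance the decreasing-age rule. Without state constraints, the resulting controller is feasible at every state for every horizon, and its bound never exceeds that of \cite{sdfa}. The main result is that, with or without ICU limits, it is exactly optimal over the infinite horizon as soon as $N\ge T-1$, where $T$ is the number of days of capacity needed to cover the susceptible population. A second result, for positive transmission rates and removal fractions below one, shows that the relative loss decays like a Gaussian in $N$. For a given accuracy and initial prevalence, the horizon then needs to grow only as the square root of the time required to vaccinate everyone.

Several guarantees are available for epidemic MPC. In \cite{sauerteig}, terminal constraints give recursive feasibility for an SEIR model with an infection cap. In \cite{talaei}, a spectral constraint on isolation rates gives recursive feasibility and decay estimates on a network. That work combines Perron vectors with the depletion of susceptibles, as does Lemma~\ref{lem:growth}(a) below. In \cite{melhani}, the influence of the horizon is examined numerically, and a two-dose rollout is designed in \cite{parino}. On the optimal control side, \cite{dellarossa} prove a bang-bang structure for one group under an ICU constraint. For a continuous-time age-structured model with a total stock of doses and no daily limit, \cite{almeida} show by a comparison principle that vaccinating at the outset is best. In the present discrete-time model, additional doses can increase the death toll (Example~\ref{ex:harm}), so a different argument is required. None of these works gives a finite horizon at which an epidemic MPC attains the minimal toll.

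In general MPC theory, the closed-loop cost approaches the optimum as the horizon grows \cite{kg}, with geometric estimates under controllability assumptions \cite{gr}. Exactness at a finite horizon is classical for constrained linear-quadratic problems \cite{sr}. Using the cost of a known policy as terminal cost is also an established idea \cite{magni,ka,bertsekas}, and assertions \emph{i}--\emph{iii} of Theorem~\ref{thm:main} follow from it by standard arguments. The contributions here are the completion argument of Lemma~\ref{lem:completion}, the exact optimality it implies, the Gaussian estimate, and the matching examples.

Section~\ref{sec:model} defines the model and its constraints. Section~\ref{sec:mpc} presents the controller and proves the two theorems. Section~\ref{sec:results} evaluates the exact horizon for Wallonia and establishes sharpness, and Section~\ref{sec:conclusion} concludes.

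\section{Epidemiological Model}\label{sec:model}

Inequalities, minima and positive parts $(\cdot)_+$ of vectors are taken elementwise. The symbol $\circ$ denotes the elementwise product and $|\cdot|$ the $\ell^1$ norm.

There are $n_a$ age groups, ordered from youngest to oldest, with populations $P_k>0$. The transmission matrix has entries $B_{kj}=\lambda_kC_{kj}\ge0$, where $\lambda_k$ is a transmission probability and $C$ is the contact matrix. The daily recovery and death fractions are $\gamma_{R_k}\ge0$ and $\gamma_{D_k}>0$, with removal fraction $\gamma_k=\gamma_{R_k}+\gamma_{D_k}\le1$. Set $q_k=\gamma_{D_k}/\gamma_k$, $\underline\gamma=\min_k\gamma_k$ and $\underline\gamma_D=\min_k\gamma_{D_k}$.

Recovered and deceased individuals do not affect transmission, so the state is the pair $x=(S,I)$ of susceptible and infected populations. It lies in
\[
\Omega=\{(S,I):S\ge0,\ I\ge0,\ S+I\le P\}.
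\]
With $\varphi(I)=\min\{BI,\one\}$ and $\tilde S(x)=S-S\circ\varphi(I)$, the dynamics are
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
S(n+1)&=\tilde S(x(n))-u(n),\\
I(n+1)&=(\one-\gamma)\circ I(n)+S(n)\circ\varphi(I(n)).
\end{aligned}\right.
\end{equation}
Given a daily capacity $\bar v>0$, a \emph{campaign} is an infinite sequence $\mathbf u$ of vaccination inputs such that
\begin{equation}\label{eq:input}
0\le u(n)\le\tilde S(x(n)),\qquad |u(n)|\le\bar v .
\end{equation}
Along a campaign, $S$ is non-increasing and the state stays in $\Omega$. Adding the two equations gives $\sum_n\gamma\circ I(n)\le P$. Hence $I(n)\to0$, and the death toll satisfies
\begin{equation}\label{eq:toll}
J(x,\mathbf u):=\sum_{n=0}^\infty\gamma_D^\top I(n)
=q^\top I(0)+\sum_{n=0}^\infty q^\top\big(S(n)\circ\varphi(I(n))\big)\le|P| .
\end{equation}

State constraints are described by a closed set $\X\subseteq\Omega$ with two properties, which are assumed throughout:
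\begin{itemize}
\item if $x\in\X$ and $0\le x'\le x$, then $x'\in\X$;
\item for some $\delta>0$, every $x\in\Omega$ with $|I|\le\delta|P|$ belongs to $\X$.
\end{itemize}
Examples are $\X=\Omega$ and an ICU limit $\sum_k H_kI_k\le\bar H$, with $H_k\ge0$ and $\bar H>0$. A campaign is \emph{admissible} if its trajectory stays in $\X$. Let $\mathcal X_\infty$ be the set of states from which an admissible campaign exists, and let $V_\infty(x)$ be the infimum of $J$ over these campaigns. The disease-free set is $X^*=\{x\in\Omega:I=0\}$.

In \cite{sdfa}, the model is written with $BI$ in place of $\varphi(I)$, and the states are required to be non-negative. This requirement forces $S\circ BI=S\circ\varphi(I)$, so every trajectory allowed there solves (\ref{eq:model}). The truncation only extends the model to all of $\Omega$. To exclude it altogether, one can take $\X=\{x\in\Omega:S\circ BI\le S\}$, which is closed and has both properties above.

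Finally, the time scales of the problem are
\[
T(x)=\lceil |S|/\bar v\rceil,\qquad \theta=|P|/\bar v,\qquad \bar T=\lceil\theta\rceil\ge T(x).
\]

\section{Model Predictive Control}\label{sec:mpc}

\subsection{General formulation and known guarantees}

For a horizon $N$, a terminal cost $V_f$ and a terminal set $\X_f$, the problem solved each day is
\begin{equation}\label{eq:ocp}
\begin{aligned}
\mathbb P_N(x):\quad&\min_{u(0),\dots,u(N-1)}\ \sum_{n=0}^{N-1}\gamma_D^\top I(n)+V_f(x(N))\\
&\text{s.t. } (\ref{eq:model}),\ (\ref{eq:input}),\quad x(0)=x,\quad x(n)\in\X\ \ (0\le n<N),\quad x(N)\in\X_f .
\end{aligned}
\end{equation}
The first input of a minimizer is applied, and the problem is solved again on the next day. The following result is recalled for comparison and is not used in the proofs.

\begin{theorem}[{\cite[Theorem 2]{sdfa}}]\label{thm:old}
Consider (\ref{eq:ocp}) for the untruncated model, with every compartment constrained between $0$ and $P$. For $0<\epsilon<\underline\gamma$, take the terminal cost $\epsilon^{-1}\gamma_D^\top I$ and the terminal set
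\begin{equation}\label{eq:oldset}
\{x:B^\top(\gamma_D\circ S)\le\gamma_D\circ(\gamma-\epsilon\one)\}\cup X^* .
\end{equation}
On the feasibility region, the problem has a solution, $X^*$ is asymptotically stable in closed loop, and the optimal value bounds the future closed-loop deaths from above.
\end{theorem}

The optimal value in Theorem~\ref{thm:old} is denoted by $W_N(x)$, with $W_N(x)=+\infty$ if that problem is infeasible.

\subsection{MPC-based vaccination with minimal death toll}

A \emph{reference rule} is a continuous map $\pi$ on $\Omega$ such that
\[
0\le\pi(x)\le\tilde S(x),\qquad|\pi(x)|=\min\{\bar v,|\tilde S(x)|\}.
\]
One example is the decreasing-age rule
\begin{equation}\label{eq:age}
\pi_k(x)=\min\Big\{\tilde S_k(x),\ \Big(\bar v-\sum_{j>k}\tilde S_j(x)\Big)_+\Big\}.
\end{equation}
Let $x^\pi(n)$ be the trajectory from $x$ under $\pi$. From now on, the terminal conditions are
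\begin{equation}\label{eq:terminal}
V_f(x)=\sum_{n=0}^{\bar T-1}\gamma_D^\top I^\pi(n)+q^\top I^\pi(\bar T),\qquad
\X_f=\{x:x^\pi(n)\in\X\text{ for }0\le n\le\bar T\}.
\end{equation}
Under $\pi$ one has $|S(n+1)|\le(|S(n)|-\bar v)_+$, so $S^\pi(\bar T)=0$ and the state is non-increasing afterwards. Thus $V_f$ is the total death toll under $\pi$, and $\X_f$ is the set of states from which $\pi$ is admissible.

Consequently, $\mathbb P_N(x)$ minimizes $J$ over the set $\mathcal U_N(x)$ of admissible campaigns that follow $\pi$ from day $N$ on. Its feasibility region is denoted by $\mathcal X_N$ and its value by $V_N(x)$, with $V_N=+\infty$ outside $\mathcal X_N$. The closed-loop death toll is denoted by $J_N(x)$. All statements hold for any choice among the minimizers.

An optimal campaign belongs to $\mathcal U_N(x)$ if it exhausts the susceptibles early enough. It is tempting to ensure this by handing out all unused doses, but arbitrary extra doses can be harmful.

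\begin{example}\label{ex:harm}
Take seven groups of unit size, with $\gamma=\one$ and $\bar v=1$. Initially group 1 is infected and the others are susceptible. The non-zero transmission rates are $B_{21}=B_{32}=B_{43}=B_{52}=B_{64}=B_{76}=1$ and $B_{65}=1/2$. Without vaccination, $I_6(3)=I_6(4)=1/2$, and three quarters of group 7 are infected. If group 5 is vaccinated on day 0, then $I_6(4)=1$ and all of group 7 is infected. The peak in group 6 doubles, and the toll increases if $\gamma_{D_7}>4\gamma_{D_5}$. Neither trajectory is affected by the truncation.
\end{example}

The following lemma avoids this effect. It waits until the day on which the projected completion date is earliest, and from then on follows the original path of susceptibles at full speed.

\begin{lemma}\label{lem:completion}
For every campaign from $x\in\Omega$, with trajectory $(S,I)$, there is a campaign from $x$ whose trajectory $(S',I')$ satisfies
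\[
S'(n)\le S(n)\quad\text{and}\quad I'(n)\le I(n)\quad\text{for all }n,\qquad S'(T(x))=0 .
\]
In particular, its toll is no larger, and it is admissible if the original campaign is.
\end{lemma}

\begin{proof}
The sequence $\sigma(n)=|S(n)|+n\bar v$ tends to infinity, so it attains its minimum on some day $m$. The vectors $S(m)\ge S(m+1)\ge\cdots$ converge to a limit $S(\infty)$. Join consecutive vectors by segments, and join $S(\infty)$ to the origin. Any two points of this path are comparable, and each $s\in[0,|S(m)|]$ is the norm of exactly one of them, denoted by $G(s)$. The map $G$ is non-decreasing, and $|G(s)-G(s')|=|s-s'|$. For $n\ge m$, define
\[
Y(n)=G\big((|S(m)|-(n-m)\bar v)_+\big).
\]
The inequality $\sigma(m)\le\sigma(n)$ reads $|S(m)|-(n-m)\bar v\le|S(n)|$. Therefore
\begin{equation}\label{eq:Y}
Y(m)=S(m),\qquad 0\le Y(n+1)\le Y(n)\le S(n),\qquad|Y(n)-Y(n+1)|\le\bar v .
\end{equation}

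Keep the original inputs before day $m$, and for $n\ge m$ apply
\[
u'(n)=\big(\tilde S(x'(n))-Y(n+1)\big)_+ .
\]
Suppose that $S'(n)\le Y(n)$, as is the case for $n=m$. Then $u'(n)\le Y(n)-Y(n+1)$ and $u'(n)\le\tilde S(x'(n))$, so (\ref{eq:input}) holds. Moreover,
\[
S'(n+1)=\min\{\tilde S(x'(n)),Y(n+1)\}\le Y(n+1).
\]
By induction, $\mathbf u'$ is a campaign and $S'(n)\le Y(n)\le S(n)$ for all $n\ge m$. The right-hand side of the second equation of (\ref{eq:model}) is non-decreasing in both $S$ and $I$, so a second induction gives $I'(n)\le I(n)$ for all $n$.

Finally, $T(x)\bar v\ge\sigma(0)\ge\sigma(m)=|S(m)|+m\bar v$. Hence $T(x)\ge m$ and $Y(T(x))=0$, which gives $S'(T(x))=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the model and constraints of Section~\ref{sec:model}, any reference rule $\pi$, and problem (\ref{eq:ocp}) with the terminal conditions (\ref{eq:terminal}). For every $N\ge1$:
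\begin{enumerate}
\item[i.] $\mathbb P_N(x)$ has a solution for every $x\in\mathcal X_N$, and the closed loop remains in $\mathcal X_N$. If $\X=\Omega$, then $\mathcal X_N=\Omega$.
\item[ii.] $X^*$ is exponentially stable in $\mathcal X_N$. There are $K_0>0$ and $\mu\in(0,1)$, independent of $N$, such that $|I(n)|\le K_0\mu^n|I(0)|$ along every closed-loop trajectory.
\item[iii.] On $\mathcal X_N$, one has $V_\infty\le J_N\le V_N\le V_{N-1}$. If $\X=\Omega$, then also $V_N\le\min\{V_f,W_N\}$ on $\Omega$, for every $\epsilon$ in Theorem~\ref{thm:old}.
\item[iv.] If $x\in\mathcal X_\infty$ and $N\ge T(x)-1$, then $x\in\mathcal X_N$ and
\[
J_N(x)=V_N(x)=V_\infty(x).
\]
In particular, if $N\ge\bar T-1$, then $\mathcal X_N=\mathcal X_\infty$ and the controller attains the minimal death toll from every state of this set.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i.} Since $\pi$ is continuous, $V_f$ is continuous and $\X_f$ is closed. The feasible inputs of (\ref{eq:ocp}) form a compact set, so the minimum is attained. Let $x^+$ be the next closed-loop state. Removing the first day of the minimizing campaign leaves an element of $\mathcal U_{N-1}(x^+)\subseteq\mathcal U_N(x^+)$. Thus $x^+\in\mathcal X_N$ and
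\begin{equation}\label{eq:decrease}
V_N(x^+)\le V_N(x)-\gamma_D^\top I .
\end{equation}
Also $\X_f\subseteq\mathcal X_N$, and $\X_f=\Omega$ when $\X=\Omega$.

\emph{ii.} Let $\chi=1+|P|\max_{k,j}B_{kj}$, so that $|I(n+1)|\le\chi|I(n)|$ along any campaign. If $|I|\le\delta\chi^{-\bar T}|P|$, then $x\in\X_f$ and $V_N(x)\le V_f(x)\le(\bar T+1)\chi^{\bar T}|I|$. At any other $x\in\mathcal X_N$, (\ref{eq:toll}) gives $V_N(x)\le|P|\le\delta^{-1}\chi^{\bar T}|I|$. Hence
\[
\underline\gamma_D|I|\le V_N(x)\le K_1|I|\qquad\text{on }\mathcal X_N,
\]
with $K_1>1$ independent of $N$. By (\ref{eq:decrease}), $V_N(x^+)\le\mu V_N(x)$ with $\mu=1-\underline\gamma_D/K_1$. The assertion follows with $K_0=K_1/\underline\gamma_D$.

\emph{iii.} The closed loop is an admissible campaign, so $V_\infty\le J_N$. Summing (\ref{eq:decrease}) gives $J_N\le V_N$, and $\mathcal U_{N-1}(x)\subseteq\mathcal U_N(x)$ gives $V_N\le V_{N-1}$.

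Let $\X=\Omega$, so that $V_N\le V_0=V_f$. Any input sequence that is feasible in Theorem~\ref{thm:old} is feasible here and generates the same states. It remains to compare the terminal costs on the set (\ref{eq:oldset}). Both vanish on $X^*$. The inequality in (\ref{eq:oldset}) persists under $\pi$ because $S$ is non-increasing, and it implies
\[
\gamma_D^\top I(n+1)\le\big(\gamma_D\circ(\one-\gamma)+B^\top(\gamma_D\circ S(n))\big)^\top I(n)\le(1-\epsilon)\gamma_D^\top I(n).
\]
Summation gives $V_f\le\epsilon^{-1}\gamma_D^\top I$ on that set, and therefore $V_N\le W_N$.

\emph{iv.} Write $T=T(x)$. If $T=0$, there is only one campaign and nothing to prove. Otherwise, take any admissible campaign $\mathbf u$ and let $\mathbf u'$ be given by Lemma~\ref{lem:completion}. For $n\ge T-1$ one has $S'(n+1)=0$. Hence $u'(n)=\tilde S(x'(n))$, and this vector has norm at most $\bar v$. The definition of a reference rule then forces $u'(n)=\pi(x'(n))$. It follows that $\mathbf u'\in\mathcal U_N(x)$ and
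\[
V_N(x)\le J(x,\mathbf u')\le J(x,\mathbf u).
\]
Taking the infimum over $\mathbf u$ gives $V_N(x)\le V_\infty(x)$, and \emph{iii} gives equality.
\end{proof}

In particular, an optimal campaign exists from every state of $\mathcal X_\infty$. Under positivity assumptions, all optimal campaigns meet the deadline of Lemma~\ref{lem:completion}, counted from any day.

\begin{corollary}\label{cor:deadline}
Suppose that $B_{kj}>0$ and $\gamma_k<1$ for all $k,j$. Every optimal campaign with $I(0)\ne0$ satisfies $S\big(m+T(x(m))\big)=0$ for all $m\ge0$.
\end{corollary}

\begin{proof}
Let $\tau=m+T(x(m))$. Applying Lemma~\ref{lem:completion} from day $m$ gives an admissible campaign with $I'\le I$ on all days and $S'(\tau)=0$. Since $I(\tau)\ne0$, all entries of $\varphi(I(\tau))$ are positive. If $S(\tau)\ne0$, then $\gamma_D^\top I'(\tau+1)<\gamma_D^\top I(\tau+1)$, which contradicts optimality.
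\end{proof}

\subsection{MPC-based vaccination with shorter horizons}

The exact horizon is proportional to the length of the campaign. A much shorter one suffices if a small relative loss is accepted. For $I\ne0$, define
\[
L(x)=1+\log(|P|/|I|).
\]
With at least one infected individual, $L(x)\le1+\log|P|$.

\begin{theorem}\label{thm:gauss}
In the setting of Theorem~\ref{thm:main}, suppose that $B_{kj}>0$ and $\gamma_k<1$ for all $k,j$. There are constants $K,c>0$, depending only on the matrix $|P|B$ and on $\gamma$, $\gamma_D$ and $\delta$, with the following property. For every capacity $\bar v$, every reference rule, every $x\in\mathcal X_\infty$ with $I\ne0$, and every integer $N\ge K\sqrt{\theta L(x)}$, one has $x\in\mathcal X_N$ and
\[
V_\infty(x)\le J_N(x)\le V_N(x)\le\big(1+e^{-cN^2/\theta}\big)V_\infty(x).
\]
\end{theorem}

For the proof, divide $S,I,u,P,\bar v$ by $|P|$ and multiply $B$ by $|P|$. Then $|P|=1$ and $\bar v=1/\theta$. Let $\underline b$ and $\bar b$ be the smallest and largest entries of $B$, and let $\rho(S)$ be the spectral radius of
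\[
A(S)=\diag(\one-\gamma)+\diag(S)B .
\]
Note that $I(n+1)\le A(S(n))I(n)$, with equality if $|I(n)|\le1/\bar b$.

The spectral radius of a non-negative matrix is continuous and non-decreasing in the entries, is at most the largest column sum, and has non-negative left and right eigenvectors \cite[Chapter 8]{hj}. In particular,
\begin{equation}\label{eq:column}
\rho(S)\le1-\underline\gamma+\bar b|S| .
\end{equation}
Along a campaign, write $s_n=|S(n)|$, $i_n=|I(n)|$ and $\rho_n=\rho(S(n))$. The sequence $\rho_n$ is non-increasing. Set $\rho_*=1-\underline\gamma/2$ and $L=L(x(0))$.

\begin{lemma}\label{lem:growth}
Under the assumptions of Theorem~\ref{thm:gauss}, with $|P|=1$, there is $M\ge1$, depending only on $B$ and $\gamma$, such that every campaign with $I(0)\neq0$, admissible or not, satisfies:
\begin{enumerate}
\item[(a)] $i_l\le Mr^{l-m}i_m$ whenever $l\ge m$ and $r\ge\max\{\rho_m,\rho_*\}$;
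\item[(b)] $\rho_n\le1+ML/n$ for $n\ge1$;
\item[(c)] $s_m-s_l+\sum_{j=m}^{l-1}i_j\le M(\rho_m-\rho_l)$ whenever $l\ge m$ and $\rho_l\ge\rho_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\ge0$ satisfy $\rho_*\le\rho(S)\le1+\bar b$, and let $w\ge0$ be a left eigenvector of $A(S)$ for $\rho(S)$, with $|w|=1$. For every $j$,
\[
(\rho(S)-1+\gamma_j)\,w_j=\sum_kw_kS_kB_{kj}.
\]
The first factor lies in $[\underline\gamma/2,1+\bar b]$, and the right-hand side lies in $[\underline b\,w^\top S,\ \bar b\,w^\top S]$. Hence $w^\top S>0$ and the ratios between entries of $w$ are uniformly bounded. It follows that $w\ge\omega\one$, where $\omega>0$ depends only on $B$ and $\gamma$.

\emph{(a)} By continuity, there is $t\ge0$ with $\rho(S(m)+t\one)=\max\{\rho_m,\rho_*\}$. The corresponding vector $w$ satisfies $w^\top I(j+1)\le r\,w^\top I(j)$ for $j\ge m$. Thus $i_l\le\omega^{-1}r^{l-m}i_m$.

\emph{(b)} Assume $\rho_n>1$, and let $w$ correspond to $S(n)$. On a day $j<n$ with $i_j\le1/\bar b$, the inequality $S(j)\ge S(n)$ gives $w^\top I(j+1)\ge\rho_nw^\top I(j)$. Since $\sum_ji_j\le1/\underline\gamma$, there are at most $\bar b/\underline\gamma$ other days. On those days,
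\[
w^\top I(j+1)\ge(1-\max_k\gamma_k)\,w^\top I(j)\ge\frac{1-\max_k\gamma_k}{1+\bar b}\,\rho_nw^\top I(j).
\]
Therefore $1\ge i_n\ge c_1\rho_n^{\,n}i_0$, with $c_1\in(0,1]$ depending only on $B$ and $\gamma$. This gives $n\log\rho_n\le L+\log(1/c_1)$. The claim follows from $L\ge1$ and $\rho_n-1\le(1+\bar b)\log\rho_n$.

\emph{(c)} Let $w$ correspond to $S(m)$, and let $z\ge0$ be a right eigenvector of $A(S(l))$ for $\rho_l$, with $|z|=1$. Then
\[
\rho_m-\rho_l\ge(\rho_m-\rho_l)\,w^\top z=w^\top\diag(S(m)-S(l))Bz\ge\omega\underline b\,(s_m-s_l).
\]
For $j\le l$, (\ref{eq:column}) gives $s_j\ge\underline\gamma/(2\bar b)$. Counting infections alone,
\[
s_j-s_{j+1}\ge\frac{\underline\gamma}{2\bar b}\min\{1,\underline b\}\,i_j .
\]
Summing over $m\le j<l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
If $N\ge\theta$, Theorem~\ref{thm:main}\emph{.iv} applies. Assume that $N<\theta$, and define
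\[
M_1=2M+4e^3\bar bM^3,\qquad\alpha=\min\Big\{\frac{\underline\gamma}2,\frac1{2M_1}\Big\},\qquad h=\lfloor N/4\rfloor,\qquad\eta=\frac{\alpha h}\theta .
\]
Then $1-\eta>\rho_*$. Take $K\ge4$. From $N^2\ge K^2\theta>K^2N$ it follows that $N>16$, so $h\ge4$ and $h\ge N/5$. Consequently,
\begin{equation}\label{eq:etah}
\eta h\ge\frac{\alpha N^2}{25\,\theta}\ge\frac{\alpha K^2L}{25}.
\end{equation}
Fix $K$ so large that (\ref{eq:etah}) guarantees
\begin{equation}\label{eq:K}
\eta h\ge ML\qquad\text{and}\qquad 2Me^{-\eta h}\le\min\{\delta,\underline\gamma_D\}.
\end{equation}
Consider an optimal campaign from $x$. By Lemma~\ref{lem:growth}(b), $\rho_h\le1+\eta$.

\emph{Step 1: the optimal campaign satisfies $\rho_{2h}\le1-\eta$.} Suppose otherwise. By Corollary~\ref{cor:deadline}, $S(\tau)=0$ for $\tau=h+\lceil\theta s_h\rceil$, and so $\rho_\tau<\rho_*$. The last day $m$ with $\rho_m>1-\eta$ therefore satisfies $2h\le m<\tau$. Lemma~\ref{lem:growth}(c) gives
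\begin{equation}\label{eq:window}
s_h-s_m+\sum_{j=h}^{m-1}i_j\le2M\eta .
\end{equation}
Let $p=\lceil1/\eta\rceil$, which is at most $h$ by (\ref{eq:K}). Each $j$ with $m-p\le j<m$ satisfies $j\ge h$, so Lemma~\ref{lem:growth}(a) yields
\[
\max\{i_m,i_{m+1}\}\le M(1+\eta)^{p+1}i_j\le e^3Mi_j .
\]
Averaging over these $p$ days and using (\ref{eq:window}) gives $\max\{i_m,i_{m+1}\}\le2e^3M^2\eta^2$. From day $m+1$, Lemma~\ref{lem:growth}(a) applies with $r=1-\eta$. Hence
\begin{equation}\label{eq:tail}
\sum_{l\ge m}i_l\le i_m+\frac{Mi_{m+1}}\eta\le4e^3M^3\eta .
\end{equation}
Everyone who is susceptible on day $m$ has been vaccinated or infected by day $\tau$. Since $\tau-m\le\theta s_h-(h-1)$,
\[
s_m\le\frac{\tau-m}\theta+\bar b\sum_{l\ge m}i_l\le s_h-\frac{h-1}\theta+\bar b\sum_{l\ge m}i_l .
\]
Together with (\ref{eq:window}) and (\ref{eq:tail}), this gives $(h-1)/\theta\le M_1\eta\le h/(2\theta)$, which contradicts $h\ge4$.

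\emph{Step 2: switching to the reference rule.} Follow the optimal campaign before day $N$ and $\pi$ from day $N$ on, and mark this campaign by primes. By Step 1, $\rho'_j\le1-\eta$ for all $j\ge2h$. Since $N\ge4h$, Lemma~\ref{lem:growth}(a) gives
\[
i'_l\le\zeta\,i'_{l-2h}\quad\text{for all }l\ge N,\qquad\text{where }\zeta=Me^{-2\eta h}\le\min\{\delta,1/2\}.
\]
In particular $i'_l\le\delta$ for $l\ge N$, so the campaign is admissible and belongs to $\mathcal U_N(x)$. Summation gives $\sum_{l\ge N}i'_l\le\zeta\sum_{l\ge0}i'_l$. Both sums are finite, so
\[
\sum_{l\ge N}i'_l\le2\zeta\sum_{l<N}i_l\le\frac{2\zeta}{\underline\gamma_D}V_\infty(x)\le e^{-\eta h}V_\infty(x),
\]
where the last inequality uses (\ref{eq:K}). The deaths before day $N$ total at most $V_\infty(x)$, and $\gamma_D\le\one$. Thus $V_N(x)\le(1+e^{-\eta h})V_\infty(x)$. By (\ref{eq:etah}) and Theorem~\ref{thm:main}\emph{.iii}, the result holds with $c=\alpha/25$.
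\end{proof}

\subsection{Implementation}

The problem has $n_aN$ decision variables, as in \cite{sdfa}, and there is no parameter $\epsilon$ to tune. Evaluating the terminal conditions requires one simulation of at most $\bar T$ days.

The problem is non-convex in general, and Theorems~\ref{thm:main} and~\ref{thm:gauss} concern global minimizers. A weaker guarantee holds for local solvers. Suppose that each day the solver returns a feasible plan no worse than the remainder of the previous one. Then (\ref{eq:decrease}) holds for the costs of the returned plans, so the final toll is at most the cost of the first plan.

\section{Results and Discussion}\label{sec:results}

\subsection{Walloon parameters and the national strategy}

The data in \cite[Section 4.1]{sdfa} have $n_a=6$, $|P|=3\,645\,243$ and $\bar v=55\,191$, and all $\gamma_k$ lie between $0.59$ and $0.93$. Thus $\bar T=67$. By Theorem~\ref{thm:main}, a horizon of $66$ days, with $396$ decision variables, attains the minimal death toll from every state of $\mathcal X_\infty$, whatever the contact matrix.

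With $\X=\Omega$ and the reference rule (\ref{eq:age}), assertion \emph{iii} gives $J_N\le V_f$. The controller therefore never causes more deaths than the decreasing-age strategy, for any initial state and any $N\ge1$.

\subsection{Sharpness of the exact horizon}

\begin{proposition}\label{prop:exact}
For every integer $T\ge3$, there are a two-group model, with $\X=\Omega$ and the reference rule (\ref{eq:age}), and a state $x$ with $T(x)=T$, such that $J_N(x)>V_\infty(x)$ for all $1\le N\le T-2$.
\end{proposition}

\begin{proof}
Take $\bar v=1$, $P=(T,2)$, $S(0)=(T-1,1)$, $I(0)=(1,1)$, $\gamma=(3/4,1/2)$ and $\gamma_D=\gamma/2$. Let $B=t\hat B$ with $t>0$ small and
\[
\hat B=\begin{pmatrix}1&2\\1+\beta&1\end{pmatrix},\qquad\frac3{1+2^{-(T-2)}}<\beta<\frac3{1+2^{-(T-1)}}.
\]
By (\ref{eq:toll}), $J=1+t\Phi_t/2$, where $\Phi_t=\sum_nS(n)^\top\hat BI(n)$. On $\mathcal U_N(x)$, the terms vanish from day $N+T$ on.

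Parametrize $\mathcal U_N(x)$ by $u(n)=\min\{v(n),\tilde S(x(n))\}$ for $n<N$, with $v(n)\ge0$ and $|v(n)|\le1$. The parameters $v$ range over a fixed compact set, and both the inputs and $\Phi_t$ are continuous in $(t,v)$, including at $t=0$. Hence, if $\Phi_0$ has a unique minimizing campaign, all minimizing campaigns of $\Phi_t$ converge to it as $t\to0$.

At $t=0$ one has $I(n)=(4^{-n},2^{-n})$ and $S_2(n)=\sum_{l\ge n}u_2(l)$. The rule (\ref{eq:age}) finishes group 2 on day $N$ at the latest, so $\sum_{l=0}^Nu_2(l)=1$ and
\[
\Phi_0=\beta-1+\sum_n(4^{-n}+2^{1-n})|S(n)|+\sum_{l=0}^Nu_2(l)\Delta(l),
\]
where
\[
\Delta(l)=\sum_{n=1}^l(\beta4^{-n}-2^{-n})=(1-2^{-l})\Big(\frac{\beta(1+2^{-l})}3-1\Big).
\]
Here $\Delta(0)=0$, $\Delta(l)>0$ for $1\le l\le T-2$, and $\Delta(T-1)<0$. The first sum in $\Phi_0$ is minimal exactly when $|S(n)|=(T-n)_+$ for all $n$. The second is minimal exactly when $u_2(0)=1$ if $N\le T-2$, and exactly when $u_2(T-1)=1$ if $N=T-1$. In each case, exactly one campaign of $\mathcal U_N(x)$ minimizes both sums.

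For small $t$, every minimizer of $\mathbb P_N(x)$ with $N\le T-2$ therefore has $u_2(0)>1/2$, while every minimizer of $\mathbb P_{T-1}(x)$ has $u_2(0)<1/2$. By Corollary~\ref{cor:deadline}, every optimal campaign has $S(T)=0$, so it lies in $\mathcal U_{T-1}(x)$ and minimizes $\mathbb P_{T-1}(x)$. The closed loop with $N\le T-2$ is thus not optimal.
\end{proof}

\subsection{Sharpness of the Gaussian estimate}

The next result shows that the bound on $V_N$ in Theorem~\ref{thm:gauss} has the right threshold and the right exponent, up to the constants $K$ and $c$.

\begin{proposition}\label{prop:gauss}
Take $P=\gamma=(1/2,1/2)$, $\gamma_D=\gamma/2$, $B_{1j}=1$ and $B_{2j}=1/2$, with $\X=\Omega$ and the reference rule (\ref{eq:age}). For all sufficiently large $\theta$ and all $L$ with $20\log\theta\le L\le\theta/100$:
\begin{enumerate}
\item[(a)] some $x$ with $L(x)=L$ satisfies $V_N(x)\ge e^{L/10}V_\infty(x)$ for all $N\le\sqrt{\theta L}/20$;
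\item[(b)] some $x$ with $L(x)=L$ satisfies $V_N(x)\ge(1+e^{-2N^2/\theta})V_\infty(x)$ for $\sqrt{\theta L}\le N\le\theta/10$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S(0)=(1/3+a,1/3)$ with $0\le a\le1/10$, and $I(0)=(0,e^{1-L})$. In this model,
\[
i_{n+1}=r_ni_n,\qquad r_n=\tfrac12+S_1(n)+\tfrac12S_2(n),\qquad r_0=1+a .
\]
The toll is $\frac14\sum_ni_n$, and the total number of new infections is at most $\sum_ni_n$. A campaign that follows any reference rule from some day $N\le\theta/10$ has $S=0$ by day $\theta$, after which $i_n$ halves daily. For such a campaign, $\sum_ni_n\le2\theta\max_ni_n$.

\emph{(a)} Take $a=\sqrt{L/\theta}$. Serving group 1 first at full capacity gives $r_n\le1+(a-n/\theta)_+$, so $i_n\le i_0e^{1+L/2}$. Hence $4V_\infty(x)\le2e\theta i_0e^{L/2}$.

Now consider a campaign in $\mathcal U_N(x)$. If its new infections exceed $1/\theta$, then $\sum_ni_n\ge1/\theta\ge i_0e^{0.7L}$. Otherwise, group 2 absorbs all doses from day $N$ to day $\theta/4$. Until then, $S_1$ falls by at most $(N+1)/\theta\le a/10$, and counting doses and infections together gives
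\[
r_n\ge1+a-\frac{N+1}\theta-\frac n{2\theta}\ge1+0.9a-\frac n{2\theta}\qquad(n\le\theta/4).
\]
Use $\log(1+y)\ge0.9y$ for $0\le y\le0.1$, and sum over $n<\lceil1.8a\theta\rceil$. This gives $\max_ni_n\ge i_0\exp(0.9^3a^2\theta)\ge i_0e^{0.7L}$. In both cases,
\[
V_N(x)/V_\infty(x)\ge e^{L/5}/(2e\theta)\ge e^{L/10}.
\]

\emph{(b)} Take $a=0$, so that $1/2\le r_n\le1$. Compare a minimizer of $\mathbb P_N(x)$ with the campaign, marked by primes, that has the same first $N$ inputs and then serves group 1 first at full capacity. For both, $\sum_ni_n$ is at most $\xi:=2\theta i_0\le2e\theta^{-19}$.

On day $N$, either group can absorb a full day of doses, so $r'_{N+1}=r_{N+1}-1/(2\theta)$. From day $N$ on, $|S'|$ and $S'_1$ each fall by at least $1/\theta$ per day until they vanish. Between days $N$ and $n$, $|S|$ and $S_1$ each fall by at most $(n-N)/\theta+\xi$. Since $r_n=(1+|S(n)|+S_1(n))/2$, it follows that $r'_n\le r_n+\xi$. Also $r'_n=r_n$ for $n\ge\theta$. Hence $i'_n=i_n$ for $n\le N+1$, and
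\[
i'_n\le\Big(1-\frac1{2\theta}\Big)(1+2\xi)^\theta\,i_n\le\Big(1-\frac1{4\theta}\Big)i_n\qquad(n\ge N+2).
\]
For $n\le N+1$ one has $r_n\ge1-(n+1)/\theta\ge e^{-2(n+1)/\theta}$, so $i_{N+2}\ge i_0e^{-(N+3)^2/\theta}$. Therefore
\[
\frac{V_N(x)-V_\infty(x)}{V_\infty(x)}\ge\frac{i_{N+2}}{4\theta\xi}\ge\frac{e^{-(N+3)^2/\theta}}{8\theta^2}\ge e^{-2N^2/\theta},
\]
where the last step uses $N^2/\theta\ge20\log\theta$ and $N\le\theta/10$.
\end{proof}

\subsection{Discussion}

Two time scales govern the choice of the horizon. Exact optimality can require looking ahead to the end of the campaign, because the best use of the first dose may depend on the last day of vaccination. Under the assumptions of Theorem~\ref{thm:gauss}, however, an optimal campaign makes the epidemic subcritical within a time of order $\sqrt{\theta L}$, and much later decisions affect only a small fraction of the toll.

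Both propositions concern the decreasing-age reference rule, and a better rule can need a shorter horizon. Proposition~\ref{prop:exact} applies to the closed-loop toll $J_N$. Proposition~\ref{prop:gauss} applies to the certified bound $V_N$ only, and the closed loop may do better than that bound. The constants of Theorem~\ref{thm:gauss} have not been optimized or evaluated for Wallonia.

\section{Conclusion}\label{sec:conclusion}

For the age-structured SIRD model of \cite{sdfa}, the infinite-horizon minimization of deaths reduces exactly to a finite problem of explicit size. The corresponding controller is recursively feasible and exponentially stabilizing. With a horizon of $T-1$ days, it attains the minimal toll from every state at which the constraints, including ICU limits, can be met. For positive transmission rates and removal fractions below one, its relative loss decays like a Gaussian beyond a horizon of order $\sqrt{\theta L}$.

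The analysis assumes an exact model and a perfect vaccine, and it assigns no cost to doses. If vaccinated individuals can still be infected, the susceptible population can no longer be driven to zero and Lemma~\ref{lem:completion} does not apply. Whether a comparable horizon is exact in that case is left open.

\end{document}
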